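# Over-Squashing and Commute Time without Averaging: A Sharp Law in Width, Depth, and Topology

Claude

*Autonomous unpublished manuscript*

## Abstract

Di Giovanni et al. (2023) measure over-squashing between two nodes of a Message Passing Neural Network (MPNN) by a Jacobian obstruction, which they bound above and below by commute time. Their theorem concerns averaged Jacobians, under the assumption that all computation paths are equally likely to be active. They leave an exact analysis open. We give one in terms of the normalized commute time $R$, the width $p$, and the local time $\Gamma$ that a random walk accumulates at its starting node within the depth of the network. We prove that: (i) in the averaged model, the spectral-gap factor and the error term can be removed from the lower bound; (ii) for actual Jacobians, with arbitrary Lipschitz updates and no assumption on activations, the obstruction is at most $\min\{4\Gamma,10\sqrt{pR\Gamma}\}$, and the commute-time lower bound survives for the sum of the two one-sided obstructions; (iii) when the residual term dominates and $p\ge7$, ReLU networks attain this upper bound up to an absolute constant, for every connected graph with at least three nodes, every pair of nodes and every depth.

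## 1 Introduction

An MPNN moves information one edge per layer, and a node may end up barely depending on other nodes in its receptive field. Alon & Yahav (2021) named this over-squashing, and Topping et al. (2022) quantified it through Jacobians of node features. The main theorem of Di Giovanni et al. (2023, Theorem 5.5) ties it to a global property of the graph: the *Jacobian obstruction* $\tilde{\mathsf O}^{(m)}(v,u)$ of an $m$-layer network is comparable to the commute time of $v$ and $u$.

That result replaces each Jacobian by an average in which the nonlinearity contributes only a scalar, so the network analysed is in effect linear. Three **questions remain**. (i) What is the obstruction at depths too small for the spectral gap to take effect? (ii) What can be said about a given nonlinear network at a given input? (iii) Is the obstruction of such a network still bounded independently of depth and width?

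Our main result is that, up to absolute constants and under the mild conditions of Theorem 5.1,

$$
\sup_{\text{weights, inputs}}\ \tilde{\mathsf O}^{(m)}(v,u)\ \asymp\ \min\big\{\Gamma,\ \sqrt{p\,R\,\Gamma}\big\}.
$$

The quantities $R$ and $\Gamma$ are defined in Section 2. The graph and the pair of nodes are arbitrary and fixed; they are not part of the supremum.

**Contributions and outline.**

- In Section 3 we keep the original hypotheses and obtain two-sided bounds at every depth, with no dependence on the spectral gap (Theorem 3.1).
- In Section 4 we drop the activation assumption. We prove a lower bound through access time (Theorem 4.1) and two-sided bounds through commute time (Theorem 4.2) for each individual network.
- In Section 5 we show that the upper bound is attained (Theorem 5.1). The worst-case obstruction of a deep network therefore grows as the square root of width × depth × commute time (Corollary 5.2). With one channel, a depth-independent bound holds up to a logarithm (Theorem 5.3).

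## 2 Background and related work

### 2.1 The message-passing model

Let $\mathsf G=(\mathsf V,\mathsf E)$ be a simple connected graph on $n$ nodes, with adjacency matrix $\mathbf A$, degrees $d_x$ and degree matrix $\mathbf D$. Put $\mathbf S=c_{\mathsf r}\mathbf I+c_{\mathsf a}\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2}$, where $c_{\mathsf r},c_{\mathsf a}>0$. Di Giovanni et al. (2023) study the networks

$$
\mathbf h_x^{(s)}=\mathsf{ReLU}\big(\mathbf W^{(s)}(\mathbf S\mathbf h^{(s-1)})_x\big),\qquad s=1,\dots,m, \tag{1}
$$

with $\mathbf h_x^{(s)}\in\mathbb R^p$ and $\|\mathbf W^{(s)}\|\le\mu$. We also consider the larger class

$$
\mathbf h_x^{(s)}=F_x^{(s)}\big((\mathbf S\mathbf h^{(s-1)})_x\big), \tag{2}
$$

where each $F_x^{(s)}:\mathbb R^p\to\mathbb R^p$ is $\mu$-Lipschitz. This allows biases, other activations, multilayer perceptrons and node-dependent updates. An input is **regular** if each $F^{(s)}_x$ is differentiable at the point where it is evaluated. Jacobians are always taken at regular inputs.

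Throughout, we assume

$$
\alpha:=\frac{c_{\mathsf a}}{c_{\mathsf r}+c_{\mathsf a}}\le\frac12,\qquad 0<\beta:=\mu(c_{\mathsf r}+c_{\mathsf a})\le1 .
$$

Both conditions come from the original theorem. The second is in its statement, and the first is used in its proof. We allow bipartite graphs.

### 2.2 The problem: obstruction and commute time

Fix nodes $v\ne u$. Following Di Giovanni et al. (2023), let

$$
\mathbf J_k^{(m)}(v,u)=\frac1{d_v}\frac{\partial\mathbf h_v^{(m)}}{\partial\mathbf h_v^{(k)}}-\frac1{\sqrt{d_vd_u}}\frac{\partial\mathbf h_v^{(m)}}{\partial\mathbf h_u^{(k)}} .
$$

The one-sided and symmetric **obstructions** are

$$
\mathsf O^{(m)}(v,u)=\sum_{k=0}^m\big\|\mathbf J_k^{(m)}(v,u)\big\|,\qquad
\tilde{\mathsf O}^{(m)}(v,u)=\sum_{k=0}^m\big\|\mathbf J_k^{(m)}(v,u)+\mathbf J_k^{(m)}(u,v)\big\| .
$$

Clearly $\tilde{\mathsf O}^{(m)}(v,u)\le \mathsf O^{(m)}(v,u)+\mathsf O^{(m)}(u,v)$.

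Let $\mathsf t(u,v)$ be the expected time for a simple random walk from $u$ to reach $v$. Let $\tau(v,u)=\mathsf t(u,v)+\mathsf t(v,u)$ be the commute time. We normalize it as

$$
R:=\frac{\tau(v,u)}{2|\mathsf E|\,\alpha},
$$

which is the effective resistance divided by $\alpha$ (Chandra et al., 1996).

The **activation assumption**, adapted from Kawaguchi (2016) and Xu et al. (2018), gives every computation path of (1) the same probability $\rho$ of being active. It is used through the identity

$$
\mathbb E\Big[\frac{\partial\mathbf h_x^{(m)}}{\partial\mathbf h_y^{(k)}}\Big]=\rho\,\mathbf W^{(m)}\cdots\mathbf W^{(k+1)}\,(\mathbf S^{m-k})_{xy}. \tag{3}
$$

Write $\bar{\mathsf O}^{(m)}$ for the symmetric obstruction with each Jacobian replaced by (3). Let $\nu$ be the least singular value of the weights, and let $\beta_\nu=\nu(c_{\mathsf r}+c_{\mathsf a})$. In this notation, Theorem 5.5 of Di Giovanni et al. (2023) reads

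$$
\epsilon_{\mathsf G}\,(1-o(1))\,\frac{\rho R}{\beta_\nu}\ \le\ \bar{\mathsf O}^{(m)}(v,u)\ \le\ \frac{\rho R}{\beta},
\qquad \epsilon_{\mathsf G}=\frac{\lambda_1}{\lambda_1+(1-\beta_\nu)/(\nu c_{\mathsf a})}. \tag{4}
$$

Here $\lambda_1$ is the spectral gap of the normalized Laplacian, and the error term vanishes as $m\to\infty$.

### 2.3 Related work

**Resistance bounds for MPNNs.** Black et al. (2023) bound a single Jacobian in terms of effective resistance, without the activation assumption. Ribeiro et al. (2026) extend that bound to flat vector bundles and bipartite graphs. Di Giovanni et al. (2024) relate commute time to bounds on second derivatives, and Attali & El Jouhri (2026) control commute time by resistance curvature in order to guide rewiring.

The first three of these works majorize derivatives by powers of the message-passing matrix. This cannot detect cancellation between the two terms of $\mathbf J_k^{(m)}$. For the obstruction it yields only the bound $4\Gamma$ below, which is linear in $m$ when $\beta=1$. We know of no earlier bound that captures this cancellation in a nonlinear network.

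**Origins of the tools.** The expansion of Jacobians over walks is used by Xu et al. (2018). Dividing by a positive solution and tracking a convex functional of the ratio is the relative entropy method; see Michel et al. (2005). Croydon & Hambly (2008), among others, control heat-kernel oscillations by resistance. The scale $\sqrt{R\Gamma}$ is familiar from fluctuations of random-walk local times (Kahn et al., 2000; Croydon, 2015). Our construction uses the fact that projecting through a small angle loses length only to second order, as in the quantum Zeno effect (Misra & Sudarshan, 1977).

**Notations and conventions.** The norm $\|\cdot\|$ is the spectral norm. Let $(X_t)$ be the lazy walk with transition matrix $\mathbf P=(1-\alpha)\mathbf I+\alpha\mathbf D^{-1}\mathbf A$. Set $T_v=\min\{t\ge0:X_t=v\}$ and $g_t(x,y)=(\mathbf P^t)_{xy}/d_y$. The **local time** at discount $b\in[0,1]$ is

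$$
\Gamma(b):=\max_{x\in\{v,u\}}\sum_{t=0}^m b^t g_t(x,x),\qquad \Gamma:=\Gamma(\beta).
$$

We write $\tau_{\max}$ and $R_{\max}$ for the maxima of $\tau$ and $R$ over all pairs. Proofs are in the Appendix.

## 3 The impact of finite depth

We begin with the averaged model, which also supplies an estimate needed later.

**Theorem 3.1 (Averaged obstruction at every depth).** *For a network (1) satisfying (3), and every $m$,*

$$
\rho\Big(\frac1R+\frac2{\Gamma(\beta_\nu)}\Big)^{-1}\ \le\ \bar{\mathsf O}^{(m)}(v,u)\ \le\ \rho\min\{R,\,2\Gamma\}.
$$

*If $\nu=\mu$, the two sides differ by a factor of at most $5$.*

The upper bound is never larger than the one in (4). The lower bound has neither an error term nor a spectral gap.

For example, take adjacent nodes on an odd $n$-cycle, with $\alpha$ fixed, $\nu=\mu$ and $\beta=1/2$. The lower bound in (4) is $O(\rho/n^2)$. Ours is at least $\rho/5$, because $R\ge1$ and $\Gamma\ge1/2$.

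> **Message of the Section:** *With well-conditioned weights, the averaged obstruction follows the local time until that reaches the normalized commute time, and then it saturates.*

## 4 The impact of the nonlinearity

From now on the network and its input are deterministic. Probabilities refer only to the auxiliary walk.

### 4.1 On actual Jacobians and access time

A network whose units are all inactive has zero Jacobians, so a lower bound must account for how much sensitivity is retained. It suffices to measure the sensitivity of a node to itself.

**Theorem 4.1 (Obstruction and access time).** *Every network (2) satisfies, at every regular input,*

$$
\mathsf O^{(m)}(v,u)\ \ge\ \sum_{k=0}^m\frac1{d_v}\Big\|\frac{\partial\mathbf h_v^{(m)}}{\partial\mathbf h_v^{(k)}}\Big\|\,\Big(1-\mathbb E_u\big[\beta^{T_v};\,T_v\le k\big]\Big).
$$

The last factor is at least $\mathbb P_u(T_v>k)$, and these probabilities sum over $k\geq0$ to $\mathsf t(u,v)/\alpha$. Suppose the normalized self-sensitivities stay above $\rho/(2|\mathsf E|)$, as the averages (3) do when $\beta_\nu=1$. Then, as $m\to\infty$, we obtain the lower bound $\rho\,\mathsf t(u,v)/(2|\mathsf E|\alpha)$ of Di Giovanni et al. (2023, Theorem 5.3), now for the network itself.

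### 4.2 On actual Jacobians and commute time

Define the **retained sensitivity**

$$
\hat\rho:=\min_{x\in\{v,u\},\ 0\le k\le m}\ \frac{\|\partial\mathbf h_x^{(m)}/\partial\mathbf h_x^{(k)}\|}{\mu^{m-k}(\mathbf S^{m-k})_{xx}}\in[0,1].
$$

It compares the network with the linear one whose weights are $\mu\mathbf I$. Unlike $\rho$, it can be computed from the network and the input.

**Theorem 4.2 (Obstruction and commute time).** *Every network (2) satisfies, at every regular input,*

$$
\hat\rho\,\Big(\frac1R+\frac2\Gamma\Big)^{-1}\ \le\ \mathsf O^{(m)}(v,u)+\mathsf O^{(m)}(u,v)\ \le\ \min\big\{4\Gamma,\ 10\sqrt{pR\Gamma}\big\}.
$$

*In particular, the upper bound holds for $\tilde{\mathsf O}^{(m)}(v,u)$. If the obstructions are measured in the normalized Frobenius norm $\|\cdot\|_F/\sqrt p$, the upper bound holds with $p$ replaced by $1$.*

The derivatives of the updates vary between nodes and need not commute with $\mathbf S$, so the spectral argument behind (4) is unavailable. Instead, we divide the Jacobian by the heat kernel. Any variation of this ratio across the graph dissipates a quadratic functional whose initial value is one. Effective resistance converts this limited budget into a bound on the difference between $v$ and $u$.

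**Remark.** The lower bound cannot be stated for $\tilde{\mathsf O}^{(m)}$ in the class (2). On a cycle, take every update to be $\mu\,\mathrm{id}$, except $F_u^{(m)}=-\mu\,\mathrm{id}$. Then $\hat\rho=1$, but $\mathbf J^{(m)}_k(v,u)+\mathbf J^{(m)}_k(u,v)=0$ for all $k<m$.

### 4.3 A consequence for rewiring

The Cheeger-constant bound of Di Giovanni et al. (2023, Corollary 5.6) also has a version without averaging.

**Corollary 4.3.** *Let $\mathsf h$ be the Cheeger constant of $\mathsf G$, with sets measured by their total degree. Put $R_*=4/(\alpha d_{\min}\mathsf h^2)$. For every network (2) and every pair of nodes,*

$$
\tilde{\mathsf O}^{(m)}(v,u)\le10\sqrt{pR_*\Big(R_*+\frac{m+1}{2|\mathsf E|}\Big)} .
$$

> **Message of the Section:** *Commute time constrains each individual network, whatever its activation pattern. The upper bound involves the geometric mean of commute time and local time.*

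## 5 The impact of width

### 5.1 Several channels: the upper bound is attained

The bound in Theorem 4.2 can grow with $m$ and $p$, whereas the upper bound in (4) does not. This growth is real.

**Theorem 5.1 (Sharpness on every graph).** *Let $n\ge3$, $c_{\mathsf r}>c_{\mathsf a}$ and $p\ge7$. For every pair $v\neq u$ and every $m\ge1$, there are a ReLU network (1) and an input with no zero pre-activation such that*

$$
\tilde{\mathsf O}^{(m)}(v,u)\ \ge\ 10^{-6}\min\big\{\Gamma,\ \sqrt{pR\Gamma}\big\}.
$$

Together with Theorem 4.2, this proves the law stated in the Introduction, for both classes (1) and (2).

The intuition is as follows. We make the gates at $v$ and $u$ project the backpropagated signal towards two lines at a small angle $\varepsilon$. This maintains a relative difference of order $\varepsilon$ between the two nodes, and so creates an obstruction of order $\varepsilon\Gamma$. Each round trip between them loses only a fraction of order $\varepsilon^2$ of the signal, and there are about $\Gamma/R$ round trips. Sharing these among groups of channels allows $\varepsilon^2\approx pR/\Gamma$.

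**Corollary 5.2 (The deep regime).** *In the setting of Theorem 5.1, let $\beta=1$ and $m\ge p\,\tau_{\max}/\alpha$. Then, up to absolute constants,*

$$
\sup_{\text{weights, inputs}}\tilde{\mathsf O}^{(m)}(v,u)\ \asymp\ \frac1{|\mathsf E|}\sqrt{\frac{p\,m\,\tau(v,u)}{\alpha}} .
$$

Hence the upper bound in (4) cannot be extended to actual Jacobians on any such graph, even with a graph-dependent constant. Commute time nevertheless determines, up to constants, how the worst case depends on the pair.

### 5.2 One channel: the obstruction stays bounded

The construction above turns vectors through small angles, which a single channel cannot do.

**Theorem 5.3 (Width one).** *Let $p=1$. Suppose that in each layer of (2) the updates are either all nondecreasing or all nonincreasing, as they are in (1). Then, for every $m$,*

$$
\mathsf O^{(m)}(v,u)+\mathsf O^{(m)}(u,v)\ \le\ 8R\Big(2+\log\frac{\tau_{\max}}{\tau(v,u)}\Big).
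$$

For pairs whose commute time is comparable to $\tau_{\max}$, this is a bound of order $R$ with no averaging.

> **Message of the Section:** *With one ReLU channel the obstruction is bounded in the depth. With seven it can grow as $\sqrt m$, and further channels contribute a factor of order $\sqrt p$ until the trivial bound is reached.*

## 6 Conclusion and discussion

**Summary.** We removed the activation assumption from the commute-time analysis of over-squashing and determined the worst-case obstruction up to absolute constants. For $\nu=\mu$, the averaged model gives $\rho\min\{\Gamma,R\}$. Actual networks can reach $\min\{\Gamma,\sqrt{pR\Gamma}\}$, and no more.

**Limitations.** Theorem 5.1 uses designed weights and inputs, and makes no claim about trained or randomly initialized networks. Its constant is not optimized. It does not cover $2\le p\le6$ or $c_{\mathsf r}=c_{\mathsf a}$, although Theorem 4.2 does. We do not prove that the logarithm in Theorem 5.3 is necessary. As in (4), the edge weights are fixed, so attention is excluded.

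**Further questions.** It would be useful to know whether training moves a network towards the averaged behaviour or the extremal one. The exact constant in Corollary 5.2 is also open.

## A General preliminaries

**The walk and its energy.** Let $\langle f,f'\rangle=\sum_xd_xf(x)f'(x)$. The operator $\mathbf P$ is self-adjoint for this product. Its spectrum lies in $[0,1]$, because $\alpha\le1/2$. Put $\delta_x=\mathbf 1_x/d_x$, so that $\langle\delta_x,f\rangle=f(x)$ and $g_t(x,y)=\langle\delta_x,\mathbf P^t\delta_y\rangle$ is symmetric. Define

$$
\zeta=\delta_v-\delta_u,\qquad r_t=\langle\zeta,\mathbf P^t\zeta\rangle,\qquad \gamma_t=\sum_{j=0}^tg_j(v,v),\qquad \eta_t(x)=\mathbb P_x(T_v\le t).
$$

For $f$ with values in a Euclidean space, let $\mathcal E(f)=\alpha\sum_{\{x,y\}\in\mathsf E}|f(x)-f(y)|^2$. For scalar $f$, this equals $\langle f,(\mathbf I-\mathbf P)f\rangle$.

Let $\phi$ be the voltage of the unit current from $v$ to $u$, grounded at $u$ and divided by $\alpha$. By standard network theory (Lyons & Peres, 2016, Chapter 2),

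$$
(\mathbf I-\mathbf P)\phi=\zeta,\qquad 0=\phi(u)\le\phi\le\phi(v)=R,\qquad\mathcal E(\phi)=R. \tag{5}
$$

Since $f(v)-f(u)=\langle f,(\mathbf I-\mathbf P)\phi\rangle$, Cauchy–Schwarz gives

$$
|f(v)-f(u)|^2\le R\,\mathcal E(f). \tag{6}
$$

Summing over coordinates extends (6) to vector-valued $f$.

**Lemma A.1.** *The following hold, and also with $v$ and $u$ exchanged.*

1. *The sequence $g_t(v,v)$ is nonincreasing and at least $1/(2|\mathsf E|)$. Also $r_t\ge0$ and $\sum_{t\ge0}r_t=R$. In particular, $r_0=1/d_v+1/d_u\le R$.*
2. *$g_t(v,x)=\sum_{j\le t}\mathbb P_x(T_v=j)\,g_{t-j}(v,v)\ge g_t(v,v)\,\eta_t(x)$.*
3. *$\gamma_t\,\mathbb P_u(T_v>t)\le\sum_{j\le t}\big(g_j(v,v)-g_j(v,u)\big)\le R$.*
4. *$\mathcal E(\eta_t)\le1/\gamma_{t+1}$.*
5. *$\sum_{t\ge0}\big(g_t(v,v)-1/(2|\mathsf E|)\big)\le R_{\max}$.*
6. *If $n\ge3$, then $r_0\le6(R-r_0)$.*

*Proof.* Item 1 follows from the spectral theorem and (5), since $\zeta$ is orthogonal to constants. Item 2 is the strong Markov property at $T_v$, followed by item 1.

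For item 3, summing item 2 gives $\sum_{j\le t}g_j(v,u)\le\gamma_t\,\mathbb P_u(T_v\le t)$, which is the left inequality. By (5), the middle expression equals $\phi(v)-\mathbf P^{t+1}\phi(v)\le R$.

For item 4, let $T_v^+=\min\{t\ge1:X_t=v\}$. For $x\ne v$ we have $\mathbf P\eta_t(x)=\eta_{t+1}(x)\ge\eta_t(x)$. Hence

$$
\mathcal E(\eta_t)\le d_v\big(1-\mathbf P\eta_t(v)\big)=d_v\,\mathbb P_v(T_v^+>t+1).
$$

Decomposing at the last visit to $v$ up to time $t+1$ gives

$$
1=\sum_{j\le t+1}d_vg_j(v,v)\,\mathbb P_v(T_v^+>t+1-j)\ge d_v\gamma_{t+1}\,\mathbb P_v(T_v^+>t+1).
$$

For item 5, use the right inequality of item 3 with each node $x$ in place of $u$. Average with weights $d_x/(2|\mathsf E|)$, and use $\sum_xd_xg_t(v,x)=1$.

For item 6, note that $r_1=(1-\alpha)r_0-2\alpha\mathbf A_{vu}/(d_vd_u)$. If $v$ and $u$ are adjacent, then $d_v+d_u\ge3$, so $2/(d_vd_u)\le2r_0/3$. In either case $R-r_0\ge r_1\ge(1-5\alpha/3)r_0\ge r_0/6$. ∎

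**Jacobians as averages over walks.** For $0\le t<m$, let $C_t(x)$ be $\mu^{-1}$ times the derivative of $F_x^{(m-t)}$ at the point where it is evaluated. Then $\|C_t(x)\|\le1$. Define

$$
Y_t(x,y)=\mathbb E_x\big[C_0(X_0)\cdots C_{t-1}(X_{t-1})\,\delta_y(X_t)\big].
$$

Since $\mathbf S=(c_{\mathsf r}+c_{\mathsf a})\mathbf D^{1/2}\mathbf P\mathbf D^{-1/2}$, the chain rule yields

$$
\frac1{\sqrt{d_xd_y}}\frac{\partial\mathbf h_x^{(m)}}{\partial\mathbf h_y^{(m-t)}}=\beta^tY_t(x,y),\qquad\|Y_t(x,y)\|\le g_t(x,y). \tag{7}
$$

We abbreviate $Y_t(y)=Y_t(v,y)$ and $g_t(y)=g_t(v,y)$. Then

$$
\mathbf J^{(m)}_{m-t}(v,u)=\beta^t\big(Y_t(v)-Y_t(u)\big),\qquad d_yY_{t+1}(y)=\sum_xd_x\mathbf P_{xy}\,Y_t(x)C_t(x). \tag{8}
$$

## B Proofs of Section 3

**Lemma B.1.** *For $b\in[0,1]$,*

$$
\Big(\frac1R+\frac2{\Gamma(b)}\Big)^{-1}\le\sum_{t=0}^mb^tr_t\le\min\{R,\,2\Gamma(b)\}.
$$

*Proof.* The upper bound follows from Lemma A.1(1) and $r_t\le g_t(v,v)+g_t(u,u)$.

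For the lower bound, assume by symmetry that $v$ attains the maximum defining $\Gamma(b)$. For $z\in[0,1]$,

$$
\Big(1-\frac{mz}{m+1}\Big)\sum_{t=0}^mz^t=1-z^{m+1}+\frac1{m+1}\sum_{t=1}^{m+1}z^t\in[1,2].
$$

Put $s=bm/(m+1)$ and $\psi=(\mathbf I-s\mathbf P)^{-1}\delta_v\ge0$. Applying the display to the eigenvalues of $b\mathbf P$ gives

$$
\sum_{t\le m}b^tr_t\ge\langle\zeta,(\mathbf I-s\mathbf P)^{-1}\zeta\rangle,\qquad \psi(v)\ge\Gamma(b)/2 .
$$

Let $\mathcal Q(f)=\langle f,(\mathbf I-s\mathbf P)f\rangle=(1-s)\langle f,f\rangle+s\mathcal E(f)$, and take $f=\min\{\psi/\psi(v),\,\phi/R\}$. Then $f(v)=1$, $f(u)=0$ and $0\le f\le\psi/\psi(v)$. On each edge, the squared increment of a minimum is at most the sum of the two squared increments. Therefore

$$
\mathcal Q(f)\le\mathcal Q\big(\psi/\psi(v)\big)+\mathcal E(\phi/R)=\frac1{\psi(v)}+\frac1R .
$$

Cauchy–Schwarz gives $1=\langle\zeta,f\rangle^2\le\langle\zeta,(\mathbf I-s\mathbf P)^{-1}\zeta\rangle\,\mathcal Q(f)$, which proves the claim. ∎

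**Proof of Theorem 3.1.** As in the original proof, (3) and $r_t\ge0$ give

$$
\bar{\mathsf O}^{(m)}(v,u)=\rho\sum_{t=0}^m\big\|\mathbf W^{(m)}\cdots\mathbf W^{(m-t+1)}\big\|\,(c_{\mathsf r}+c_{\mathsf a})^t\,r_t .
$$

The norm lies between $\nu^t$ and $\mu^t$. Apply Lemma B.1 with $b=\beta_\nu$ and with $b=\beta$. Finally, $\min\{R,2\Gamma\}\,(1/R+2/\Gamma)\le5$. ∎

## C Proofs of Section 4

**Proof of Theorem 4.1.** Split each walk contributing to $Y_t(u)$ at its last visit $j<t$ to $v$. The initial segments sum to $d_vY_j(v)$, and the matrix product along a final segment has norm at most one. Thus

$$
\|Y_t(u)\|\le\sum_{j<t}\|Y_j(v)\|\,\frac{d_v}{d_u}\,\mathbb P_v\big(X_{t-j}=u,\ T_v^+>t-j\big)=\sum_{j<t}\|Y_j(v)\|\,\mathbb P_u(T_v=t-j).
$$

The equality follows by reversing the final segment. Multiply by $\beta^t$ and sum over $t\le m$. The triangle inequality in (8) gives

$$
\mathsf O^{(m)}(v,u)\ge\sum_{j=0}^m\beta^j\|Y_j(v)\|\Big(1-\mathbb E_u[\beta^{T_v};\,T_v\le m-j]\Big). \tag{9}
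$$

Now set $k=m-j$ and use (7). ∎

The upper bound rests on the next estimate. For $p\times p$ matrices write $|B|=\|B\|_F/\sqrt p$. This is a Euclidean norm satisfying $|\mathbf I|=1$, $|BC|\le|B|\,\|C\|$ and $|B|\le\|B\|\le\sqrt p\,|B|$.

**Proposition C.1.** *For every $M\le m$,*

$$
\sum_{t=0}^M|Y_t(v)-Y_t(u)|\le5\sqrt{R\gamma_M}.
$$

*Proof.* Put $f_t=Y_t/g_t$, with $f_t=0$ where $g_t=0$. By (7), $Y_t=g_tf_t$ and $|f_t|\le1$. Define

$$
\Phi_t=\sum_xd_xg_t(x)|f_t(x)|^2,\qquad\Delta_t=\Phi_t-\Phi_{t+1}.
$$

Since $\Phi_0=1$, we have $\sum_{t<M}\Delta_t\le1$. On an edge, a bar will denote the mean of the two endpoint values, and $\nabla$ their difference.

*Step 1: dissipation.* Fix $y$. The weights $d_x\mathbf P_{xy}g_t(x)$ sum over $x$ to $d_yg_{t+1}(y)$. When this is positive, (8) shows that $f_{t+1}(y)$ is the weighted mean of the matrices $f_t(x)C_t(x)$. Apply the variance identity, sum over $y$, and use $|f_tC_t|\le|f_t|$. This gives

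$$
\Delta_t\ge\sum_{x}g_t(x)\sum_yd_x\mathbf P_{xy}\,\big|f_t(x)C_t(x)-f_{t+1}(y)\big|^2 .
$$

With $B=f_t(x)C_t(x)$, the inner sum equals

$$
\sum_{y\sim x}\Big((1-\alpha)|B-f_{t+1}(x)|^2+\alpha|B-f_{t+1}(y)|^2\Big).
$$

Each summand is at least $\alpha(1-\alpha)|f_{t+1}(x)-f_{t+1}(y)|^2$. Using $1-\alpha\ge1/2$, Lemma A.1(2) and $0\le\eta_t\le1$, we obtain

$$
\Delta_t\ \ge\ \alpha\sum_{\mathsf E}\bar g_t\,|\nabla f_{t+1}|^2\ \ge\ g_t(v)\,\alpha\sum_{\mathsf E}\bar\eta_t^{\,2}\,|\nabla f_{t+1}|^2. \tag{10}
$$

*Step 2: comparing the two nodes.* On each edge,

$$
\nabla(\eta_tf_{t+1})=\bar\eta_t\nabla f_{t+1}+\bar f_{t+1}\nabla\eta_t .
$$

Apply (6) to $\eta_tf_{t+1}$. The triangle inequality, (10) and Lemma A.1(4) give

$$
\big|f_{t+1}(v)-\eta_t(u)f_{t+1}(u)\big|\le\sqrt{R\Delta_t/g_t(v)}+\sqrt{R/\gamma_{t+1}} . \tag{11}
$$

Applying (6) to $\eta_t$ alone gives

$$
1-\eta_t(u)\le\sqrt{R/\gamma_{t+1}} . \tag{12}
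$$

*Step 3: summing over layers.* Let $e_t=g_{t+1}(u)-g_{t+1}(v)\eta_t(u)$. This is nonnegative by Lemma A.1(2), since $\eta_{t+1}\ge\eta_t$. We have the identity

$$
Y_{t+1}(v)-Y_{t+1}(u)=g_{t+1}(v)\big(f_{t+1}(v)-\eta_t(u)f_{t+1}(u)\big)-e_tf_{t+1}(u). \tag{13}
$$

With $\gamma_{-1}=0$, we have $g_t(v)/\sqrt{\gamma_t}\le2(\sqrt{\gamma_t}-\sqrt{\gamma_{t-1}})$. Hence

$$
\Sigma:=\sum_{t=0}^Mg_t(v)\sqrt{R/\gamma_t}\le2\sqrt{R\gamma_M}.
$$

Since $\gamma_0\le R$, the term $t=0$ of $\Sigma$ is at least $g_0(v)=|Y_0(v)-Y_0(u)|$.

Lemma A.1(3) gives $\sum_{t\le M}g_t(u)\le\gamma_M$. Together with (12), this yields

$$
\sum_{t<M}e_t\le g_0(v)+\sum_{t<M}g_{t+1}(v)\big(1-\eta_t(u)\big)\le\Sigma .
$$

Insert (11) into (13) and use $g_{t+1}(v)\le g_t(v)$. By Cauchy–Schwarz,

$$
\sum_{t=0}^M|Y_t(v)-Y_t(u)|\le\sum_{t<M}\sqrt{R\,g_t(v)\Delta_t}+2\Sigma\le5\sqrt{R\gamma_M}. \qquad ∎
$$

**Proof of Theorem 4.2.** For the lower bound, substitute $\|Y_j(v)\|\ge\hat\rho\,g_j(v,v)$ into (9). By the identity in Lemma A.1(2),

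$$
\mathsf O^{(m)}(v,u)\ge\hat\rho\sum_{t\le m}\beta^t\big(g_t(v,v)-g_t(v,u)\big).
$$

Add the same inequality with $v$ and $u$ exchanged. The right side becomes $\hat\rho\sum_{t\le m}\beta^tr_t$, and Lemma B.1 applies.

For the upper bound, put $\pi_M=\beta^M-\beta^{M+1}$ for $M<m$, and $\pi_m=\beta^m$. These form a probability vector, and every sequence $(a_t)$ satisfies

$$
\sum_{t\le m}\beta^ta_t=\sum_{M\le m}\pi_M\sum_{t\le M}a_t .
$$

In particular, $\sum_M\pi_M\gamma_M\le\Gamma$. Proposition C.1 and concavity of the square root give

$$
\sum_{t\le m}\beta^t|Y_t(v)-Y_t(u)|\le5\sqrt{R\Gamma}.
$$

Passing to the spectral norm costs at most a factor $\sqrt p$.

Also, (7) and Lemma A.1(3) give $\sum_{t\le M}\|Y_t(v)-Y_t(u)\|\le2\gamma_M$. Averaging over $M$ gives $\mathsf O^{(m)}(v,u)\le2\Gamma$. Adding the corresponding bounds for $\mathsf O^{(m)}(u,v)$ completes the proof. ∎

**Proof of Corollary 4.3.** Cheeger's inequality states that $\lambda_1\ge\mathsf h^2/2$ (Chung, 1997). For every pair, $r_t\le(1-\alpha\lambda_1)^tr_0$, so $R\le r_0/(\alpha\lambda_1)\le R_*$. Lemma A.1(5) then gives $\Gamma\le R_*+(m+1)/(2|\mathsf E|)$. Apply Theorem 4.2. ∎

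## D Proofs of Section 5

### D.1 Realizing prescribed gates

We first show that the gates we need can come from an actual forward pass. Call three channels *control channels* and the other $p-3$ *data channels*.

**Lemma D.1.** *Let $\alpha<1/2$ and $0<\theta<1$. Let $Q$ be a $(p-3)\times(p-3)$ matrix with $\|Q\|\le1$. For each layer $s$ and data channel $i$, prescribe a set $\mathsf U_{s,i}\subseteq\{v,u\}$. Then there are a network (1) and an input with no zero pre-activation such that:*

- *each weight matrix has data-to-data block $\theta\mu Q$ and data-to-control block zero;*
- *data channel $i$ of layer $s$ is inactive exactly on $\mathsf U_{s,i}$.*

*Proof.* Write $\mathbf W^{(s)}=\theta\mu V^{(s)}$ and $\mathbf h^{(s)}_x=(\theta\beta)^s\sqrt{d_x}\,z^{(s)}_x$. By positive homogeneity, (1) becomes

$$
z^{(s)}_x=\mathsf{ReLU}\big(V^{(s)}(\mathbf Pz^{(s-1)})_x\big).
$$

Let $\kappa=1/2-\alpha>0$. For any node set $\mathsf U$, the function $\mathbf P\mathbf 1_{\mathsf U}$ is at least $1/2+\kappa$ on $\mathsf U$ and at most $1/2-\kappa$ elsewhere.

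Initialize the control channels $(z^\circ,z^v,z^u)$ as $(\mathbf 1,\mathbf 1_v,\mathbf 1_u)$. Give them the pre-activations

$$
\tfrac\kappa2\mathbf Pz^\circ,\qquad\tfrac12\mathbf Pz^v-\tfrac14\mathbf Pz^\circ,\qquad\tfrac12\mathbf Pz^u-\tfrac14\mathbf Pz^\circ .
$$

Since $\mathbf P_{xx}=1/2+\kappa$, induction shows that after $s$ layers they equal $(\kappa/2)^s(\mathbf 1,\mathbf 1_v,\mathbf 1_u)$. None of their pre-activations vanishes. The control-to-control block has Frobenius norm less than one.

Initialize the data channels as zero. At layer $s$, give data channel $i$ the pre-activation

$$
\big(Q\,\mathbf Pz^{\rm data}\big)_i+\ell_s\big(\tfrac12\mathbf 1-\mathbf P\mathbf 1_{\mathsf U_{s,i}}\big).
$$

The second term is a linear combination of the aggregated control channels, with coefficients independent of the node. Choose $\ell_1,\ell_2,\dots$ in turn, so that $\kappa\ell_s$ exceeds the absolute value of the first term at all nodes and channels. The signs are then as prescribed.

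Finally, multiply all the $\ell_s$ by one small positive factor. Because the data input is zero, all data pre-activations are multiplied by that factor and keep their signs. The control-to-data blocks become arbitrarily small, so we can ensure $\|V^{(s)}\|\le1/\theta$ for all $s$. ∎

### D.2 A walk that remembers its visits

Assume $n\geq3$. Fix integers $M$ and $q\ge1$, and suppose that $\gamma:=\gamma_M\ge209R$. Let $L$ be the least integer with $\gamma_{L-1}\ge209R$. The increments of $\gamma_t$ are at most $R$, so

$$
L\le M+1,\qquad\gamma_{L-1}\le210R .
$$

Divide the times $0,\dots,M$ into consecutive *blocks* of length $L$, the last possibly shorter. Give time $t$ the *class* $j(t)=\lfloor t/L\rfloor\bmod q$.

The walk starts at $v$ and carries $q$ bits $\chi^0_t,\dots,\chi^{q-1}_t$, all initially $1$. In the step from $t$ to $t+1$, for $t\le M$, toss an independent fair coin. On heads, set bit $j(t)$ to $1$ if $X_t=v$, and to $0$ if $X_t=u$. No other changes occur.

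Let $N^j_t$ count the flips of bit $j$ completed by time $t$. Write $\chi_t=\chi_t^{j(t)}$ and $N_t=N_t^{j(t)}$.

**Lemma D.2.** *Define $\omega\in(0,1)$ by $(1-\omega)^{-1}=780\,\big(210+\gamma/(qR)\big)$. Then*

$$
\mathbb E_v\sum_{t=0}^M\omega^{N_t}\chi_t\,\zeta(X_t)\ \ge\ \frac\gamma{52}.
$$

*Proof. Step 1: few blocks are visited.* Let $H$ be the expected number of blocks in which the walk visits $\{v,u\}$. Consider the $L$ consecutive times starting at the first such visit in a block. By the strong Markov property and Lemma A.1(3), the conditional expected sum of $\delta_v(X_t)$ over those times is at least $\gamma_{L-1}-R\ge208R$.

These times are at most $2M$, and each time is counted for at most two blocks. Hence $208RH\le2\gamma_{2M}\le4\gamma$, that is,

$$
RH\le\gamma/52. \tag{14}
$$

*Step 2: the sum without $\omega$.* With sums over $0\le t\le M$, set

$$
Z=\mathbb E_v\sum\chi_t\zeta(X_t),\qquad A_v=\mathbb E_v\sum(1-\chi_t)\mathbf 1_v(X_t),\qquad A_u=\mathbb E_v\sum\chi_t\mathbf 1_u(X_t).
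$$

Then

$$
\gamma=Z+A_v/d_v+A_u/d_u . \tag{15}
$$

The expected numbers of upward and downward flips are $A_v/2$ and $A_u/2$. Within a block the two kinds alternate, and an unvisited block has none. Therefore $A_u\le A_v+2H$.

Fix a block of class $j$. By (5), the conditional expectation of $\chi^j_{t+1}\phi(X_{t+1})-\chi^j_t\phi(X_t)$, given the history up to a time $t$ in this block, is

$$
-\chi_t\zeta(X_t)+\frac12\Big(R-\frac1{d_v}\Big)(1-\chi_t)\mathbf 1_v(X_t)-\frac1{2d_u}\chi_t\mathbf 1_u(X_t).
$$

This vanishes when $X_t\notin\{v,u\}$. Its sum over the block may therefore be started at the first visit to $\{v,u\}$, which is a stopping time. From there the actual increments telescope to at most $R$, because $0\le\chi^j\phi\le R$. Taking expectations and adding over blocks gives

$$
-Z+\frac{A_v}2\Big(R-\frac1{d_v}\Big)-\frac{A_u}{2d_u}\le RH .
$$

Using $A_u\le A_v+2H$ and $1/d_u\le R$, we get $A_v(R-r_0)\le2(Z+2RH)$. By Lemma A.1(6),

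$$
A_vr_0\le12(Z+2RH),\qquad A_vR\le14(Z+2RH).
$$

Now (15) gives $\gamma\le Z+A_vr_0+2RH\le13Z+26RH$. With (14), this yields

$$
Z\ge\gamma/26. \tag{16}
$$

Since $Z\le\gamma$, the expected total number of flips satisfies

$$
\tfrac12(A_v+A_u)\le A_v+H\le(14Z+29RH)/R\le15\gamma/R. \tag{17}
$$

*Step 3: the loss due to $\omega$.* Fix a class $j$ and condition on the history up to any given time. We claim that the expected sum of $\delta_v(X_t)$ over the remaining times $t\le M$ of class $j$ is at most $210R+\gamma/q$.

To see this, wait until the walk is first at $v$, at time $\sigma$ say. The conditional expected sum is then

$$
\sum_{\sigma\le t\le M,\ j(t)=j}g_{t-\sigma}(v,v).
$$

Cut $[\sigma,M]$ into windows of $qL$ consecutive times. Each window contains at most $L$ times of class $j$. Because $g_t(v,v)$ is nonincreasing, the first window contributes at most $\gamma_{L-1}\le210R$. Each later window contributes at most $1/q$ times the sum of $g_{t-\sigma}(v,v)$ over the whole preceding window. This proves the claim.

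Apply the claim just after each flip and use (17):

$$
\mathbb E_v\sum_{t\le M}N_t\,\delta_v(X_t)\le15\gamma\Big(210+\frac{\gamma}{qR}\Big)=\frac{\gamma}{52(1-\omega)} .
$$

Finally, since $1-(1-\omega)N\le\omega^N\le1$,

$$
\omega^{N_t}\chi_t\zeta(X_t)\ge\chi_t\zeta(X_t)-(1-\omega)N_t\,\delta_v(X_t).
$$

By (16), the expectation in the lemma is at least $\gamma/26-\gamma/52$. ∎

### D.3 Proof of Theorem 5.1 and Corollary 5.2

**Proof of Theorem 5.1.** By symmetry, assume that $v$ attains the maximum defining $\Gamma$.

*Step 1: removing the discount.* Let $M=\min\{m,\lfloor1/(2(1-\beta))\rfloor\}$, with $M=m$ if $\beta=1$. Put $\gamma=\gamma_M$. Bernoulli's inequality gives $\beta^t\ge1/2$ for $t\le M$. If $M<m$, then

$$
\sum_{t>M}\beta^tg_t(v,v)\le\frac{\gamma}{(M+1)(1-\beta)}\le2\gamma .
$$

So $\Gamma\le3\gamma$ in all cases.

Suppose first that $\gamma<209R$, so that $\Gamma<627R$. Take all weights equal to $\mu\mathbf I$ and all input entries positive. By Lemma B.1,

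$$
\tilde{\mathsf O}^{(m)}(v,u)=\sum_{t\le m}\beta^tr_t\ge\Gamma/629,
$$

which suffices. From now on assume $\gamma\ge209R$. We use the notation of Section D.2 with $q=\lfloor(p-3)/4\rfloor\ge p/10$.

*Step 2: the network.* Choose unit vectors $a,b\in\mathbb R^2$ with $a^\top b=\omega$. Choose unit normals $a_\perp,b_\perp$ to them, with $a^\top b_\perp=\sqrt{1-\omega^2}$. Let $K$ be the $4\times2$ matrix with rows $a_\perp^\top,b_\perp^\top,a^\top,b^\top$, each divided by $\sqrt2$. Then $K^\top K=\mathbf I_2$.

Form $q$ groups of four data channels. Let $Q$ act as $KK^\top$ on each group and as zero on any remaining data channels. Choose $\theta<1$ with $\theta^m\ge1/2$. Apply Lemma D.1 with these gates:

- In layer $m$, all data channels are inactive at $u$.
- In layer $m-t$, for $1\le t<M$, the first channel of group $j(t)$ is inactive at $v$, and its second channel is inactive at $u$.
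- All other data units are active.

*Step 3: its Jacobians.* The matrices $C_t(x)$ are block triangular, so the data-to-data block of a product is the product of the data-to-data blocks. On group $j$, the block of $C_t(x)$ is $\theta BKK^\top$, where $B$ is the diagonal $0/1$ matrix of gates. Write $\Pi^j_t(x)=K^\top BK$. The group-$j$ diagonal block of $Y_t(v,x)$ then satisfies

$$
K^\top[Y_t(v,x)]_{jj}K=\theta^t\,\mathbb E_v\big[\Pi_0^j(X_0)\cdots\Pi_{t-1}^j(X_{t-1})\,\delta_x(X_t)\big].
$$

We have $\Pi^j_0(v)=\mathbf I_2$. For $1\le t<M$, we have $\Pi_t^j(x)=\mathbf I_2$, except when $j=j(t)$ and $x\in\{v,u\}$. In those cases,

$$
\Pi^j_t(v)=\tfrac12(\mathbf I_2+aa^\top),\qquad\Pi^j_t(u)=\tfrac12(\mathbf I_2+bb^\top).
$$

Each of these is the average, over a fair coin, of the identity and a projection. Start with the row vector $a^\top$ and multiply by the sampled matrices. The vector is always a multiple of $a^\top$ or $b^\top$, and each change of direction multiplies its length by $\omega$. Its direction follows bit $j$ of Section D.2; step $0$ changes neither the vector nor the bit. At time $t$ the vector is therefore

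$$
\omega^{N^j_t}\big(\chi_t^j\,a+(1-\chi_t^j)\,b\big)^\top .
$$

Multiply on the right by $b_\perp$ and take $j=j(t)$. For $t\le M$ we obtain

$$
(Ka)^\top\big[Y_t(v,v)-Y_t(v,u)\big]_{jj}\,(Kb_\perp)=\theta^t\sqrt{1-\omega^2}\ \mathbb E_v\big[\omega^{N_t}\chi_t\zeta(X_t)\big].
$$

*Step 4: conclusion.* For $t\ge1$, the data rows of $Y_t(u,\cdot)$ vanish, because of the gates in layer $m$. The vectors $Ka$ and $Kb_\perp$ have unit length, and $(\beta\theta)^t\ge1/4$. Hence, for $1\le t\le M$,

$$
\big\|\mathbf J^{(m)}_{m-t}(v,u)+\mathbf J^{(m)}_{m-t}(u,v)\big\|\ge\tfrac14\sqrt{1-\omega}\ \Big|\mathbb E_v\big[\omega^{N_t}\chi_t\zeta(X_t)\big]\Big| .
$$

This also holds for $t=0$, where the left side is $1/d_v+1/d_u$ and the expectation is $1/d_v$. Summing over $t$ and applying Lemma D.2,

$$
\tilde{\mathsf O}^{(m)}(v,u)\ge\frac{\gamma}{208\sqrt{780\,(210+\gamma/(qR))}}\ge\frac{\min\{\gamma,\sqrt{qR\gamma}\}}{208\sqrt{780\cdot211}} .
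$$

Since $\gamma\ge\Gamma/3$ and $q\ge p/10$, the last numerator is at least $\min\{\Gamma,\sqrt{pR\Gamma}\}/\sqrt{30}$. Finally, $208\sqrt{780\cdot211\cdot30}<10^6$. ∎

**Proof of Corollary 5.2.** Let $w=(m+1)/(2|\mathsf E|)$. The hypothesis gives $w\ge pR_{\max}$. By Lemma A.1(1) and A.1(5), $w\le\Gamma\le w+R_{\max}\le2w$. In particular $\Gamma\ge pR$, so

$$
\min\{\Gamma,\sqrt{pR\Gamma}\}=\sqrt{pR\Gamma}\asymp\sqrt{pRw}.
$$

Apply Theorems 4.2 and 5.1. ∎

### D.4 Proof of Theorem 5.3

Changing the sign of all the $C_t(x)$ in one layer does not affect $|Y_t(v)-Y_t(u)|$ at any time. We may therefore assume $C_t(x)\in[0,1]$, so that $Y_t\ge0$.

Put $\xi_t=(1-C_t)Y_t\ge0$. By (8), $Y_{t+1}=\mathbf P(Y_t-\xi_t)$. Since $\mathbf P$ preserves $\langle\mathbf 1,\cdot\rangle$,

$$
Y_t=\mathbf P^t\delta_v-\sum_{j<t}\mathbf P^{t-j}\xi_j,\qquad\sum_{j<m}\langle\mathbf 1,\xi_j\rangle\le1 .
$$

Let $\Lambda(x)=\sum_{t\ge0}|\mathbf P^t\zeta(x)|$. Pair the first identity with $\zeta$ and use self-adjointness to get

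$$
\mathsf O^{(m)}(v,u)\le\sum_{t\le m}|\langle\zeta,Y_t\rangle|\le2\max_x\Lambda(x).
$$

Let $T$ be the hitting time of $\{v,u\}$. Since $\zeta$ vanishes elsewhere,

$$
\mathbf P^t\zeta(x)=\mathbb E_x\big[\mathbf P^{t-T}\zeta(X_T);\,T\le t\big].
$$

Hence $\Lambda(x)\le\max\{\Lambda(v),\Lambda(u)\}$, and by symmetry it suffices to bound $\Lambda(v)$.

The sequence $\mathbf P^t\zeta(v)=g_t(v,v)-g_t(v,u)$ has nonnegative partial sums, by Lemma A.1(3). So $\Lambda(v)$ is at most twice the sum of its positive terms. By Lemma A.1(2),

$$
\Lambda(v)\le2\sum_{t\ge0}g_t(v,v)\,\mathbb P_u(T_v>t).
$$

Write $g_t(v,v)=1/(2|\mathsf E|)+w_t$, with $w_t\ge0$. The constant part contributes $\mathbb E_u[T_v]/(2|\mathsf E|)\le R$ to the sum.

For the rest, let $W_t=\sum_{j\le t}w_j$. Then $W_t\le\gamma_t$, and $W_t\le R_{\max}$ by Lemma A.1(5). Lemma A.1(3) gives $\mathbb P_u(T_v>t)\le\min\{1,R/W_t\}$. Therefore

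$$
\sum_{t\ge0}w_t\,\mathbb P_u(T_v>t)\le\int_0^{R_{\max}}\min\{1,R/z\}\,dz=R\Big(1+\log\frac{R_{\max}}R\Big).
$$

Thus $\mathsf O^{(m)}(v,u)\le4R\big(2+\log(R_{\max}/R)\big)$. The same bound holds for $\mathsf O^{(m)}(u,v)$, and $R_{\max}/R=\tau_{\max}/\tau(v,u)$. ∎
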